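\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsthm}
\usepackage{cleveref}

\theoremstyle{plain}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{A Simpler Proof of the Probe-Episode Regret Bound for Latent-State Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jin et al.\ bound the dynamic regret of a probing policy in a latent-state bandit in terms of probe cost, identification error, drift, and leftover rounds. We prove their theorem with one application of the tower rule at fixed times. Each probe block is treated as a single step, and the regret of every step is replaced by its conditional mean before the run is divided into episodes. The random number and lengths of the episodes then need no argument. The proof also covers adaptive probes interrupted by the horizon, for which the bound holds as a whole but can fail term by term, and it gives the periodic-probing bound for any number of states.
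\end{abstract}

\maketitle

\section{Introduction}
In a latent-state bandit, a hidden Markov chain decides which arm is best. A natural policy probes the arms, commits for a while to the apparent winner, and then probes again. Jin, Hung, Krishnamurthy, Shi, and Zhang \cite[Theorem~1]{jin} bound the regret of such policies. This note simplifies the proof of that theorem.

For a concrete picture, take a platform that repeatedly tests two advertisements and displays the winner between tests. It may end a test once the evidence is clear and start another when revenue drops. The number of tests, their lengths, and whether the last one finishes then all depend on the rewards, and so are correlated with the regret.

\subsection{Key Challenges}
A union bound handles any one exploit round. The proof in \cite[Appendix~C.2]{jin} establishes this bound and then adds up the episodes in one sentence. Written out, that sentence involves two further arguments.
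\begin{enumerate}
\item Random exploit rounds: conditional bounds at random times are summed over a random set of episodes and lags. This uses the assumption that the history before each such round determines whether it occurs.
\item Random probe blocks: the same exchange is needed for the completed blocks. Here the history before a block need not determine whether it will be completed, and the exchange can fail (\Cref{ex:cut}).
\end{enumerate}

\subsection{Our Contributions}
We condition first and identify the episodes afterwards.
\begin{enumerate}
\item One identity: both arguments above are replaced by the tower rule at the times $1,\ldots,T$. What remains is to add inequalities along one sample path. This proves the full theorem, with the same constants and no auxiliary lemma.
\item Periodic probing: the same proof gives \cite[Corollary~1]{jin} without the restrictions to two states and unique optimal arms.
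\end{enumerate}
The original proof is already short, and we keep its union bound. The gain is therefore modest, and lies in what a reader must check more than in printed length.

\subsection{Related Work}
\paragraph{Latent-state bandits}
The theorem, its corollary, and the comparison with the arm that was optimal when the probe ended are all from \cite{jin}. We know of no other proof of the theorem. Zhou et al.\ \cite{zhou} and Li and Stoltz \cite{li} also study hidden Markov rewards, but their benchmarks do not observe the state.

\paragraph{Non-stationary bandits}
Comparing with a fixed arm in each batch and paying separately for drift is standard; see Besbes, Gur, and Zeevi \cite{besbes}. Sahu and Wells \cite{sahu} use such a split with an additional term for forced sampling.

\paragraph{Conditioning and extended actions}
Neither of our two devices is new. Replacing increments by their conditional means underlies Doob's decomposition \cite{doob} and the basic regret decomposition for bandits \cite[Section~4.5]{ls}. Viewing a sequence of actions as one step comes from the options framework of Sutton, Precup, and Singh \cite{sutton}.

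\section{Setup and Notations}
\paragraph{Model and regret}
There are finitely many states and arms. In round $t=1,\ldots,T$, a hidden Markov chain with transition matrix $\mathbf P$ is in state $s_t$. The policy plays $a_t$ and observes $\mu_{s_t,a_t}\in[0,1]$ plus centered noise. Fix an optimal arm $a_s^*$ for each state $s$, and put
\[
\Delta_{s,a}=\mu_{s,a_s^*}-\mu_{s,a},\qquad
R_T=\sum_{t=1}^T\Delta_{s_t,a_t}.
\]
Let $\Delta_{\max}$ be the largest gap $\Delta_{s,a}$.

\paragraph{Episodes}
The rounds are partitioned into $M$ completed episodes and a leftover set $\mathcal U$. Episode $m$ starts with a probe block $\mathcal P_m$, which ends in round $c_m$ and returns an arm $\hat a_m^*$. That arm is played in the exploit rounds $c_m+j$, $1\le j<L_m$. All of these quantities may be random. A \emph{step} is a probe block, finished or not, or a single round outside the blocks.

\paragraph{Histories}
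Let $\mathcal H_t$ be the observable history before round $t$, including that round's role: opening a given block, continuing one, exploiting at a given lag of a given episode, or none of these. Conditioning on the history at a random time means, as usual, evaluating the conditional law given $\mathcal H_t$ at that time. Thus the history $\mathcal H_{m,j}$ of \cite{jin} is $\mathcal H_{c_m+j}$.

\paragraph{Leftover rounds}
In \cite{jin}, $\mathcal U$ is described informally as the initialization and trailing rounds. We allow it to consist of any single-round steps, any blocks whose length was fixed when they opened, and a block that runs up to round $T$. Rounds designated as leftover in advance count as single steps. In each case, a leftover step is as long as the history at its start permits. This excludes only the discarding, in hindsight, of a variable-length block that ended before $T$. That reading would make the theorem false (\Cref{ex:hindsight}).

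\section{Conditioning Before Splitting}
It is tempting to bound the regret of the completed probes by the sum of their expected costs. This does not always work.

\begin{example}
\label{ex:cut}
Take one state, two arms with means $1$ and $0$, and $T=2$. A block plays the good arm in round $1$ and then tosses a fair coin. On heads it plays the bad arm and finishes. On tails it needs two more pulls of the good arm, so the horizon interrupts it. Its expected regret is $C_1=1/2$, and $M$ is the indicator of heads. The completed blocks have expected total regret $1/2$, whereas $\E\sum_{m=1}^M C_m=1/4$.
\end{example}

The full bound nevertheless holds.

\begin{theorem}[Jin et al.\ \cite{jin}]
\label{thm:main}
Assume that, almost surely, the following hold for each $m\le M$. The expected regret of $\mathcal P_m$, given the history at its start, is at most $C_m$, and for $1\le j<L_m$,
\begin{enumerate}
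\item[(i)] $\mathbb P(\hat a_m^*\ne a^*_{s_{c_m}}\mid\mathcal H_{m,j})\le\varepsilon_m$;
\item[(ii)] $\mathbb P(a^*_{s_{c_m+j}}\ne a^*_{s_{c_m}}\mid\mathcal H_{m,j})\le\nu_j$.
\end{enumerate}
Then
\begin{equation}
\label{eq:main}
\begin{split}
\E R_T\le\E\Bigg[\sum_{m=1}^M C_m
&+\Delta_{\max}\sum_{m=1}^M\sum_{j=1}^{L_m-1}(\varepsilon_m+\nu_j)\\
&+\Delta_{\max}|\mathcal U|\Bigg].
\end{split}
\end{equation}
\end{theorem}

The bounds $C_m$, $\varepsilon_m$, and $\nu_j$ may be random. A fixed schedule gives an explicit rate.

\begin{corollary}[Periodic probing]
\label{cor:periodic}
Let $q=\max_s(1-P_{ss})$. After a fixed initialization of at most $\tau$ rounds, a policy repeats cycles of $\tau$ rounds, each made of a fixed-length probe block and its exploit rounds. Suppose every block has expected regret at most $\Delta_{\mathrm{probe}}$ and $\mathbb P(\hat a_m^*\ne a^*_{s_{c_m}})\le\varepsilon_{\mathrm{fp}}$. Then
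\[
\frac{\E R_T}{T}\le\frac{\Delta_{\mathrm{probe}}}{\tau}
+\Delta_{\max}\left(\frac{q(\tau-1)}2+\varepsilon_{\mathrm{fp}}+\frac{2\tau}{T}\right).
\]
\end{corollary}

The probe and drift terms balance at $\tau\asymp\sqrt{\Delta_{\mathrm{probe}}/(\Delta_{\max}q)}$, as in \cite{jin}. Both proofs are in \Cref{app:proofs}.

\subsection{Intuition}
Let the policy pay for each step in advance, at its conditional expected regret. The expected bill is unchanged. The hypotheses are now price limits that hold on almost every run, so the payments can be grouped into episodes after the run is over. In \Cref{ex:cut}, the block costs $1/2$ on both outcomes. The term $C_1$ covers this on heads, and $\Delta_{\max}|\mathcal U|$ covers it on tails.

\paragraph{Which history should be used?}
The proof needs $\mathcal H_t$ only to record the role of round $t$ and any block length fixed at that round. For a deterministic schedule we may therefore condition on nothing. This is the right choice for \Cref{cor:periodic}, because the value $\nu_j=jq$ used in \cite{jin} need not satisfy (ii) for the full history. Take two states and two arms with noiseless rewards $\mu_{s,a}=\mathbf 1\{s=a\}$, and let the state switch with probability $q\in(0,1/3)$. If the reward at lag $1$ reveals a switch, the conditional drift probability at lag $2$ is $1-q>2q$.

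\section{Conclusion}
The probe-episode bound follows from the tower rule at fixed times and a union bound. Applying the tower rule before naming the episodes removes the need to exchange expectations with random sums, and the same argument serves adaptive, interrupted, and periodic probing. As in \cite{jin}, the theorem concerns policies that keep the probed arm throughout an episode. It does not analyze the LinUCB-based algorithms of that paper.

\begin{thebibliography}{9}
\bibitem{besbes} O.~Besbes, Y.~Gur, and A.~Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. In \emph{NeurIPS}, 2014.
\bibitem{doob} J.~L. Doob. \emph{Stochastic Processes}. Wiley, 1953.
\bibitem{jin} J.~Jin, K.~Hung, S.~K. Krishnamurthy, B.~Shi, and C.~Zhang. Adaptive exploration for latent-state bandits. In \emph{KDD}, 2026. arXiv:2602.05139.
\bibitem{ls} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
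\bibitem{li} Z.~Li and G.~Stoltz. A direct approach for handling contextual bandits with latent state dynamics. In \emph{ICML}, 2026. arXiv:2604.08149.
\bibitem{sahu} S.~Sahu and M.~T. Wells. The price of current-effect inference in nonstationary multi-armed bandits. arXiv:2610.29982, 2026.
\bibitem{sutton} R.~S. Sutton, D.~Precup, and S.~Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. \emph{Artificial Intelligence} 112:181--211, 1999.
\bibitem{zhou} X.~Zhou, Y.~Xiong, N.~Chen, and X.~Gao. Regime switching bandits. In \emph{NeurIPS}, 2021. arXiv:2001.09390.
\end{thebibliography}

\appendix

\section{Proofs of the Regret Bounds}
\label{app:proofs}

\begin{proof}[Proof of \Cref{thm:main}]
Let $X_t$ be the regret of the step that starts in round $t$, or $0$ if none does, and let $x_t=\E[X_t\mid\mathcal H_t]$. Since $R_T=\sum_{t=1}^T X_t$, we have $\E R_T=\E\sum_{t=1}^T x_t$. Almost surely,
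\[
x_t\le
\begin{cases}
0 & \text{if no step starts at }t,\\
C_m & \text{if }\mathcal P_m\text{ starts at }t,\\
\Delta_{\max}\,\ell & \text{if an $\ell$-round leftover step does},\\
\Delta_{\max}(\varepsilon_m+\nu_j) & \text{if }t=c_m+j,
\end{cases}
\]
where $m\le M$ and $1\le j<L_m$. The first line holds because $\mathcal H_t$ records the round's role, the second is assumed, and the third holds because $\mathcal H_t$ permits that step at most $\ell$ rounds. In the fourth case, $X_t$ vanishes unless $\hat a_m^*$ or $a^*_{s_t}$ differs from $a^*_{s_{c_m}}$, which by (i) and (ii) has conditional probability at most $\varepsilon_m+\nu_j$. Summed over $t$, the right-hand sides equal the bracket in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of \Cref{cor:periodic}]
Take the full cycles as episodes, so that $M\le T/\tau$, $L_m\le\tau$, and $|\mathcal U|\le2\tau$. All roles and lengths are deterministic, so the preceding proof applies with trivial $\mathcal H_t$. We may take $C_m=\Delta_{\mathrm{probe}}$ and $\varepsilon_m=\varepsilon_{\mathrm{fp}}$. We may also take $\nu_j=jq$, since each of the $j$ transitions after $c_m$ changes the state with probability at most $q$. Hence
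\[
\E R_T\le\frac T\tau\Bigg[\Delta_{\mathrm{probe}}
+\Delta_{\max}\sum_{j=1}^{\tau-1}(\varepsilon_{\mathrm{fp}}+jq)\Bigg]+2\tau\Delta_{\max}.
\]
The inner sum is at most $\tau\varepsilon_{\mathrm{fp}}+q\tau(\tau-1)/2$. Divide by $T$.
\end{proof}

\section{The Meaning of the Leftover Set}
The following example is not used in the proofs. It shows that the reading of $\mathcal U$ excluded in Section~2 is not available to any proof.

\begin{example}
\label{ex:hindsight}
In the instance of \Cref{ex:cut}, always play the bad arm, so $R_T=2$. Open a block in round $1$ and toss a fair coin after that round. On heads the block takes both rounds and forms an episode with $L_1=1$. On tails it ends after round $1$, and both rounds are declared leftover. The block has expected regret $C_1=3/2$, and (i) and (ii) are vacuous. The right-hand side of \eqref{eq:main} would be $\frac12\cdot\frac32+\frac12\cdot2=\frac74<2$.
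\end{example}

\end{document}
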